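# A Probing based Framework for the Many-Armed Bandit Problem in the Switching Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change-detection policies for bandits are commonly tested in the *switching environment*, where each of $K$ Bernoulli arms has its mean redrawn from $U[0,1]$ with probability $\beta$ in every round. The best available guarantees give regret $\tilde O(\sqrt{K\beta})$ per round. We ask how the optimal regret really depends on $K$, and find that it hardly does. It lies between $c\sqrt\beta$ and $C\sqrt\beta\log(1/\beta)$ for every $K\ge2$. For $K=\beta^{-a}$ it is asymptotic to $\sqrt\beta$ if $0<a<1/2$, and to $\sqrt{2\beta}$ if $a>1/2$. In the first regime we also find the exact constant for general redraw distributions. It is governed by the least possible product of exploration rate and detection delay, which we evaluate as a Spitzer series.

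## 1 Introduction

In the multi-armed bandit problem, a decision maker repeatedly plays one of $K$ arms and sees only that arm's reward. With stationary rewards, the optimal regret is known down to its leading constant, which is a sum of one term per suboptimal arm (Lai and Robbins 1985).

When rewards can change, abandoned arms must also be watched. Liu, Lee, and Shroff (2018) attach a change detector to each arm, feed the detectors by uniform exploration, and restart an arm's UCB index when its detector fires. They test the resulting policies in the switching environment of Mellor and Shapiro (2013). That environment violates the assumptions of their analysis, so they fit power laws to regret curves for five arms. Their design suggests a question: *what does it cost to keep $K$ detectors supplied with samples as $K$ grows?* Two lines of work bear on it.

First, *worst-case bounds* can be evaluated in the switching environment. With $\gamma_T$ breakpoints, regret $\tilde O(\sqrt{K\gamma_TT})$ is attainable (Auer, Gajane, and Ortner 2019). Detection-based policies attain it when changes are well separated (Besson et al. 2022; Huang et al. 2025). Here $\gamma_T\approx K\beta T$, which gives $\tilde O(K\sqrt\beta)$ per round. Bounds that count only changes of the best arm (Auer et al. 2002; Suk and Kpotufe 2022) give $\tilde O(\sqrt{K\beta})$.

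Second, *Bayesian bounds* use the law of the environment. Slivkins and Upfal (2008) study steady-state regret for Brownian means. The entropy-rate bound of Min and Russo (2023) applies to our model and again gives $\tilde O(\sqrt{K\beta})$. Bayati et al. (2020) treat many stationary arms. Sharp constants are known when the supply of arms is unlimited (Chakrabarti et al. 2008; Bonald and Proutière 2013), but then no abandoned arm needs a second look.

In sum, every guarantee we know for this environment grows at least like $\sqrt K$. Our contributions are the following.

1. We show that the optimal regret per round is of order $\sqrt\beta$ for all $K$, up to one logarithm. For $K\le\beta^{-a}$ with $a<1/2$, there is no logarithm.
2. We determine the optimal product $\kappa(p,q)$ of exploration rate and detection delay, for a change of mean from $p$ to $q$, as the exploration rate vanishes.
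3. We design a policy, Probe-UCB, and prove that its leading constant is optimal as $K\to\infty$ within the range above. For uniform redraws, the optimal constant jumps from $1$ to $\sqrt2$ at the exponent $a=1/2$.

Section 2 gives the model, Section 3 the framework, Section 4 the algorithms and Section 5 the results. All proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Basic Setting

There are $K\ge2$ arms. In round $t$ a policy $\pi$ plays an arm $I_t$ and observes a Bernoulli reward with mean $\mu_t(I_t)$. Given the means, rewards are independent. Let $i_t^*$ be the best arm, $\mu_t^*$ its mean, and $r_t=\mu_t^*-\mu_t(I_t)$. The regret is $R_\pi(T)=\mathbb E\sum_{t\le T}r_t$, and the *regret rate* is $\limsup_T R_\pi(T)/T$.

### 2.2 Switching Environment

**Assumption 1** (Independent Redraws). *The means $\mu_0(i)$ are independent with law $F$. In each round, each arm independently has its mean redrawn from $F$ with probability $\beta$.*

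**Assumption 2** (Regular Top). *$F$ has a bounded density $f$ on $[0,b]$, where $b\le1$, and $f$ is positive and left-continuous at $b$.*

The benchmark of Liu, Lee, and Shroff is $F=U[0,1]$. A policy knows $K$, $\beta$ and $F$, but does not observe redraws. We write $\rho(K,\beta)$ for the infimum of the regret rate over all policies. A *life* is a maximal stretch of one arm between redraws.

Throughout, $\beta$ is sufficiently small, $\ell=\log(1/\beta)$ and $\omega=K\sqrt\beta$. The positive constants $c,C$ depend only on $F$, and $\tilde O$ hides powers of $\ell$. Define
$$G(x)=\int(y-x)_+\,dF(y).$$
For $0<x\le b$ we have $1-F(b-x)\asymp x$ and $G(b-x)\asymp x^2$. Also $G(b-x)\sim f(b)x^2/2$ as $x\to0$. If $m$ is the maximum of $K-1$ draws from $F$, then $K(b-m)$ has uniformly exponential tails and converges in law to an exponential variable of rate $f(b)$. Hence
$$K\,\mathbb E\sqrt{G(m)}\to(2f(b))^{-1/2}\qquad(K\to\infty).\tag1$$

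## 3 Probing based Framework

As in Liu, Lee, and Shroff (2018), a bandit algorithm runs beside one detector per arm. The difference is that each detector schedules its own pulls, which we call *probes*. Two issues determine the schedule.

(1) *Rare and small improvements:* If the best mean is $m$, leaving another arm unchecked for $s$ rounds costs about $\beta G(m)s$ per round. Since $G(m)\asymp K^{-2}$, each arm should be checked every $K/\sqrt\beta$ rounds. This costs $\sqrt\beta/K$ per arm per round, so $K$ cancels. The schedule must follow the current value of $m$.

(2) *Expensive evidence:* A reliable alarm needs many samples, but only suspicious arms need to supply them. A probe should stop as soon as the evidence turns against a change.

The second issue has an exact price. For $0<p<q\le1$, let $L_n$ be the likelihood ratio of $\mathrm{Bernoulli}(q)$ to $\mathrm{Bernoulli}(p)$ after $n$ samples. Write $\mathbb E_y$ and $\mathbb P_y$ when the samples have mean $y$. Put $\phi(x)=1-(1-x)_+^2$ and
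$$\kappa(p,q)=\frac12\exp\Big(\sum_{n\ge1}\frac{\mathbb E_p\,\phi(L_n)}n\Big),\qquad C_F=\sqrt{\frac2{f(b)}}\int\sqrt{(b-p)\,\kappa(p,b)}\;dF(p).\tag2$$
If $q=1$, then $\mathbb E_p\phi(L_n)=p^n$, so $\kappa(p,1)=\frac1{2(1-p)}$. Thus $C_F=1$ for $F=U[0,1]$.

## 4 Application of the Framework

### 4.1 Restarted UCB policy

Let $\varepsilon_k=\sqrt{3\ell/k}$. In a *UCB round* we play an arm maximizing $\min_k(\bar X_k(i)+\varepsilon_k)$, where $\bar X_k(i)$ averages the last $k$ stored rewards of arm $i$. Only rewards from UCB rounds are stored, and an arm with none has index $+\infty$. This is the RAW-UCB index of Seznec et al. (2020), which follows decreases of a mean without a detector. *Restarted UCB* clears all data at the start of each *epoch* of $H$ rounds.

### 4.2 Probing detector

The detector has parameters $0<p<q<1$, a time scale $\tau$ and an integer $M$. Let $d=q-p$, $N=\inf\{n\ge1:L_n<1\}$ and $Y=L_N$.

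> **Algorithm 1: Probing detector**
> 1. Start a fresh likelihood ratio and pull the arm until it falls below 1. If this does not happen within $M^2$ pulls, raise an alarm and stop.
> 2. Wait $W=\lceil\tau(1-Y+1/M)\rceil$ UCB rounds, then return to step 1.

Repeated sequential tests were used for Brownian observations by Assaf (1988) and Assaf and Ritov (1989). Our waiting rule is the small-hazard form of the two-threshold rule of Banerjee and Veeravalli (2012). They prove its optimality as the false alarm probability vanishes at a fixed observation cost. We need a different limit, in which the sampling rate vanishes.

For true means $y\le p$ before a change and $y'\ge q$ after it, define
$$A(y)=\frac{\mathbb E_yN}{\mathbb E_y(1-Y)},\qquad B(y,y')=\frac{\mathbb E_y(1-Y)^2}{2\,\mathbb E_y(1-Y)}+\frac{\mathbb E_{y'}[1-Y;\,N<\infty]}{\mathbb P_{y'}(N=\infty)}.$$
The exploration rate will be about $A/\tau$, and the delay about $B\tau$.

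### 4.3 Probe-UCB policy

Let $H_0=\lceil K/\sqrt\beta\rceil$, $\Lambda=\lceil\ell^4\rceil$, $H=\Lambda H_0$, $M=\lceil\ell^{22}\rceil$ and $\eta=\omega^{1/4}$.

> **Algorithm 2: Probe-UCB** (one epoch of $H$ rounds, started with no data)
>
> **Stage 1.** Play $H_0$ UCB rounds, and let $\hat m$ be the average reward. Set $q=\min(\hat m,b)-\eta/K$. If $q<b-\ell^2/K$, skip Stage 2.
>
> **Stage 2.** Pull each arm until its $k$ new rewards have an average $\bar X$ with $\bar X+\ell\varepsilon_k\le q$, or until $k=M$. In the first case, give the arm a detector with $p=\bar X+\varepsilon_k$ and
> $$\tau=\sqrt{d\bar A\big/\big(\beta G(q)\bar B\big)}.$$
> Here $\bar A,\bar B$ are the suprema of $A,B$ over $y\in[p-2\varepsilon_k,p]\cap[0,1]$ and $y'\in[q,b]$.
>
> **Stage 3.** Clear the UCB data. Until the epoch ends, run due probes one after another, and play a UCB round when none is due. After an alarm, clear that arm's data and switch off its detector.

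## 5 Performance Analysis

We treat the bandit algorithm, the detector and their combination in turn, and then give the lower bounds.

**Theorem 1** (Restarted UCB). *If $K,H\le1/\beta$, the regret in one epoch is at most $C(K\ell^2+\beta H^2/K)$.*

Subsampling the arms, as Bayati et al. (2020) do in the stationary case, removes $K$ from the bound.

**Corollary 1.** *For every $K\ge2$, $\rho(K,\beta)\le C\sqrt\beta\log(1/\beta)$.*

**Proposition 1** (Probing detector). *Let $y\le p<q\le y'$.*

*(a) $A(y)\le2/d^2$, $B(y,y')\le3/2$, $B(p,q)\ge1/2$, and $A(p)B(p,q)=\kappa(p,q)$.*

*(b) Fix $\delta>0$ and restrict to $d\ge\delta$. Then $\kappa$ is uniformly continuous. Moreover, $A(y)-A(p)$ and $B(y,y')-B(p,q)$ tend to $0$ uniformly as $(p-y)+(y'-q)\to0$.*

*(c) Let $d\ge M^{-1/2}$ and $\tau\ge M\ge2$. In $H$ rounds the detector never makes more than $M^2(HM/\tau+1)$ pulls. If the mean stays at $y$, it makes at most $A(y)(H/\tau+2)$ pulls in expectation, and it raises an alarm with probability at most $(H+1)e^{-M/2}$.*

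*(d) In the setting of (c), suppose the mean jumps from $y$ to $y'$ at round $s$. Let $D_s$ count the UCB rounds from $s$ until the alarm. Let $\mathcal U_s$ be the event that $s$ is a UCB round with no earlier alarm. Then*
$$\sum_{s\le H}\mathbb E[D_s;\mathcal U_s]\le\tau(H+2\tau)\big(B(y,y')+10M^{-1/2}\big).$$

Now consider any randomized rule that decides, in each of $H$ rounds, whether to pull a given arm. Let $\mathcal N$ be the expected number of pulls when the mean is always $p$. When the mean changes to $q$ at round $s$, count the expected number of rounds in $[s,H]$ without a pull. Let $\mathcal D$ be the sum of these counts over $s\le H$.

**Theorem 2** (Exploration versus delay). *For $0<p<q<1$, $\kappa=\kappa(p,q)$ and every $z>0$,*
$$(1+2\sqrt{\kappa z})\,\mathcal N+z\mathcal D\ \ge\ 2\sqrt{\kappa z}\,H\Big(1-2\Big(\frac\kappa{zH^2}\Big)^{1/4}\Big).$$

**Remark 1.** Put $\alpha=\mathcal N/H$, $\bar D=\mathcal D/H$ and $z=\alpha^2/\kappa$. The theorem becomes
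$$\alpha\bar D\ge\kappa\big(1-2\alpha-4\sqrt{\kappa/(\alpha H)}\big).$$
This matches the product $A(p)B(p,q)$ of the probing detector. In the analysis of CUSUM-UCB, the corresponding product is proportional to the alarm threshold, which is of order $\log(T/\gamma_T)$.

**Theorem 3** (Probe-UCB). *Fix $a<1/2$, and let $\beta\to0$ with $2\le K\le\beta^{-a}$. The regret rate of Probe-UCB is eventually at most $C\sqrt\beta$. If also $K\to\infty$, it is at most $(C_F+o(1))\sqrt\beta$.*

**Theorem 4** (Lower bound). *For every $K\ge2$, $\rho(K,\beta)\ge c\sqrt\beta$. If $K\to\infty$ and $K\sqrt\beta\to0$, then $\rho(K,\beta)\ge(C_F-o(1))\sqrt\beta$.*

**Corollary 2.** *If $K\to\infty$ and $K\le\beta^{-a}$ for a fixed $a<1/2$, then*
$$\rho(K,\beta)=(C_F+o(1))\sqrt\beta .$$
*In particular, $\rho(K,\beta)\sim\sqrt\beta$ when $F=U[0,1]$.*

The exponent $1/2$ cannot be increased.

**Theorem 5** (Very many arms). *If $F=U[0,1]$, $\beta\to0$ and $K\ge\beta^{-a}$ for a fixed $a>1/2$, then $\rho(K,\beta)\sim\sqrt{2\beta}$.*

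**Table 1.** Regret per round in the switching environment. The first two rows suppress all logarithms.

| Source | Range | Regret per round |
|---|---|---|
| Auer, Gajane, and Ortner (2019) | all $K$ | $\tilde O(K\sqrt\beta)$ |
| Auer et al. (2002); Min and Russo (2023) | all $K$ | $\tilde O(\sqrt{K\beta})$ |
| Corollary 1, Theorem 4 | all $K$ | between $c\sqrt\beta$ and $C\ell\sqrt\beta$ |
| Corollary 2 | $1\ll K\le\beta^{-a}$, $a<1/2$ | $\sim C_F\sqrt\beta$ |
| Theorem 5 (uniform $F$) | $K\ge\beta^{-a}$, $a>1/2$ | $\sim\sqrt{2\beta}$ |

**Remark 2.** In terms of the expected number of redraws $\gamma_T=K\beta T$, Corollary 2 gives regret $C_F\sqrt{\gamma_TT/K}$. This is a factor of order $K$ below the worst case. The gain does not come from a nearly noiseless best arm, since it persists for $b<1$.

## 6 Conclusion

In the switching environment, adding arms makes each one less worth watching, and this exactly offsets their number. For uniform redraws we found the optimal constant on both sides of $K=\beta^{-1/2}$. We have not determined it for fixed $K$, in the window $K=\beta^{-1/2+o(1)}$, or beyond that window for general $F$. The parameters of Probe-UCB were chosen for the asymptotic proof, and we report no simulations.

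## A Lemma List

The first lemma is classical (Feller 1971, Chapters XII and XVIII).

**Lemma 1** (Wiener–Hopf and Spitzer–Baxter). *Let $S_n$ be a random walk with bounded steps of negative mean. Let $N=\inf\{n\ge1:S_n<0\}$ and $N^+=\inf\{n\ge1:S_n\ge0\}$. Let $P,P_-,P_+$ be the transition operators of $S_1$, of $S_N$, and of $S_{N^+}$ restricted to $\{N^+<\infty\}$. Then $I-P=(I-P_+)(I-P_-)$, and for $\theta>0$,*
$$\mathbb EN=\frac1{\mathbb P(N^+=\infty)}=\exp\sum_{n\ge1}\frac{\mathbb P(S_n\ge0)}n,\qquad1-\mathbb Ee^{\theta S_N}=\exp\Big(-\sum_{n\ge1}\frac{\mathbb E[e^{\theta S_n};S_n<0]}n\Big).$$

Within an epoch we use the following notation, with $\max\emptyset=0$.

- $w$ is the largest mean among arms that are never redrawn, and $w_i$ is the same maximum with arm $i$ excluded.
- $\bar m=\max_t\mu_t^*$.
- $v_t=\max_i\min_s\mu_s(i)$, where $s$ ranges over the rounds up to $t$ since the data of arm $i$ were last cleared.

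Note that $w\le v_t\le\mu_t^*\le\bar m$.

**Lemma 2.** *Let $K,H\le1/\beta$. Suppose the UCB rounds form an adaptively chosen subset of the epoch, and each arm's data are cleared at most twice after its start. Then*
$$\mathbb E\sum_{\text{UCB rounds}}(v_t-\mu_t(I_t))_+\le CK\ell^2,\qquad\mathbb E\,G(w_i)^2\le\frac C{K^4},\qquad\mathbb E(\bar m-w)\le\frac{C\beta H}K.$$

*Proof.* Let $\mathcal E$ be the event that any $k$ consecutive UCB rewards of any arm have an average within $\varepsilon_k$ of the average of their means. By the Azuma–Hoeffding inequality, $\mathbb P(\mathcal E^c)\le2KH^2\beta^6\le2\beta^3$. On $\mathcal E$, the largest index is at least $v_t$.

The clearings cut each life into at most three pieces. On $\mathcal E$, at the $(k+1)$th UCB pull in a piece with mean $y$, where $k\ge1$,
$$v_t-y\le2\varepsilon_k.\tag3$$
Terms $v_t-y$ smaller than $\beta$ total at most $1$ over the epoch. In a given piece, let $D$ be the smallest remaining term. By (3), all remaining terms have $k\le12\ell/D^2$, so they sum to at most $1+24\ell/D$. Moreover, $D=y'-y$, where $y'\ge w$ is the mean of another life.

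Condition on the redraw times. There are $J$ lives with independent means, and $K_0$ arms that are never redrawn. For an ordered pair of lives, integrating first over $y$ gives
$$\mathbb E\Big[\frac{\mathbf 1\{y'\ge w,\ y'-y\ge\beta\}}{y'-y}\Big]\le\frac{C\ell}{K_0+1},$$
because $y'$ must exceed at least $K_0-2$ independent draws outside the pair. The first expectation in the lemma is therefore at most $C\ell^2\,\mathbb E[J^2/(K_0+1)]$.

Now $J-K$ is binomial with mean at most $K$, so $\mathbb EJ^4\le CK^4$. Also, $K_0$ is binomial with $K$ trials and success probability at least $1/4$, so $\mathbb E(K_0+1)^{-2}\le CK^{-2}$. Cauchy–Schwarz gives the first bound.

The second bound follows from $\mathbb P(b-w_i>x)\le(1-cx)^{K-1}$.

For the third, $\bar m-w$ is at most the sum of $(y-w_i)_+$ over the lives of all redrawn arms $i$. Arm $i$ contributes at most $2\beta H$ such lives in expectation, independently of $w_i$. Hence $\mathbb E(\bar m-w)\le2K\beta H\,\mathbb EG(w_1)\le C\beta H/K$. ∎

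## B Proof of Theorem 1 and Corollary 1

Since $r_t\le(v_t-\mu_t(I_t))_++\bar m-w$, the theorem follows from Lemma 2.

For the corollary, use only $K'=\min(K,\lfloor1/(\ell\sqrt\beta)\rfloor)$ arms, with $H=\lfloor K'\ell/\sqrt\beta\rfloor\le1/\beta$. The regret rate against the best of these arms is at most $C\ell\sqrt\beta$. If $K'<K$, their best mean is within $C/K'\le C\ell\sqrt\beta$ of $b$ in expectation. ∎

## C Proof of Proposition 1

Put $\nu=\mathbb E_pN$ and $\psi_j=1-\mathbb E_pY^j$. We use throughout that $L_n$ is increasing in the rewards. A probe whose first reward is $0$ ends with $1-Y=d/(1-p)$. This and a change of measure give
$$\mathbb E_y(1-Y)\ge d,\qquad\mathbb P_{y'}(N=\infty)\ge\mathbb P_q(N=\infty)=\psi_1\ge d.\tag4$$
Since $\mathbb E_pL_1^{1/2}=\mathbb E_qL_1^{-1/2}\le\sqrt{1-d^2}$, Markov's inequality gives
$$\mathbb P_y(N>n)\le e^{-nd^2/2},\qquad\mathbb P_{y'}(N=n)\le e^{-nd^2/2}.\tag5$$

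**(a)** Let $\chi=\log\frac{1-p}{1-q}$, and let $\mathrm{kl}=-\mathbb E_p\log L_1\ge2d^2$. Since $0<-\log Y\le\chi$, we have $-\log Y\le(1+\chi)(1-Y)$. Wald's identity then gives $A(y)\le(1+\chi)/\mathrm{kl}$. Also $\mathrm{kl}\ge(1-p)\chi-d\ge d(\chi-1)$. Hence $A(y)\le2/\mathrm{kl}+1/d\le2/d^2$.

The first term of $B$ is at most $1/2$. The second is the expected sum of $1-Y$ over successive probes before the first endless one. That sum is at most $-\inf_{n\ge0}\log L_n$, whose mean over $y'\ge q$ is largest at $q$. Under $\mathbb P_q$, $1/L_n$ is a martingale of mean one, so the maximal inequality bounds this mean by $1$.

A change of measure gives $\mathbb E_q[1-Y;N<\infty]=\mathbb E_p[Y(1-Y)]$. Thus $B(p,q)=\psi_2/(2\psi_1)\ge1/2$. Apply Lemma 1 to $S_n=\log L_n$, and use $\phi(x)=\mathbf 1\{x\ge1\}+(2x-x^2)\mathbf 1\{x<1\}$. This yields
$$A(p)B(p,q)=\frac{\nu\psi_2}{2\psi_1^2}=\kappa(p,q).\tag6$$

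**(b)** Each $\mathbb E_p\phi(L_n)$ extends continuously to $0\le p<q\le1$. It is at most $\sqrt2e^{-nd^2/2}$, because $\phi(x)\le\sqrt{2x}$. So the series in (2) converges uniformly on the compact set $d\ge\delta$.

By (5), the expectations defining $A$ and $B$ are determined by the first $n$ rewards, up to an error that vanishes uniformly as $n\to\infty$. Moving the mean by $x$ changes the law of these rewards by at most $nx$ in total variation. The denominators are at least $\delta$ by (4).

**(c)** The deterministic bound holds because $W\ge\tau/M$. The alarm bound follows from (5), since there are at most $H+1$ probes and $M^2d^2\ge M$.

For the expectations we may remove the cap of $M^2$ pulls, which only stops the detector earlier. Let $\sigma$ be the first $j$ with $W_1+\dots+W_j>H$. Since
$$\tau(1-Y)\le W\le\tau(1-Y+2/M)\le2\tau,$$
Wald's identity gives $\mathbb E\sigma\le(H/\tau+2)/\mathbb E_y(1-Y)$. The expected number of pulls is at most $\mathbb E\sigma\cdot\mathbb E_yN$.

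**(d)** On $\mathcal U_s$, the delay consists of the rest of the current wait and the waits after later probes. The first part is determined before the change. Summed over $s$, its expectation is at most $\mathbb E\sigma\cdot\mathbb E_y[W(W+1)]/2$, and
$$W(W+1)\le\tau^2\big((1-Y)^2+15/M\big).$$
By (4), the second part has conditional mean at most $\tau$ times the second term of $B$, plus $2\tau/(Md)$. Adding the two parts and using $1/(Md)\le M^{-1/2}$ proves the claim. ∎

## D Proof of Theorem 2

All expectations are under $\mathbb P_p$. Let $Y_1,Y_2,\dots$ be independent copies of $Y$, and define
$$V(x)=\sum_{j\ge0}\mathbb E\,\phi(xY_1\cdots Y_j),\qquad x\ge0.$$
This function is nondecreasing and $V(0)=0$. It has three further properties.

First, $\phi(x)\le\sqrt{2x}$ and $\mathbb E\sqrt Y\le1-\psi_1/2$ give
$$V(x)\le2\sqrt{2x}/\psi_1.\tag7$$
Second, $\phi'(x)\ge2(1-x)$ gives
$$V'(x)\ge2\big(1/\psi_1-x/\psi_2\big).\tag8$$
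Third, $(I-P_-)V=\phi$ in the variable $\log x$. By Lemma 1, and because $\phi$ is nondecreasing and at most $1$,
$$V(x)-\mathbb EV(xL_1)=\phi(x)-\mathbb E[\phi(xL_{N^+});N^+<\infty]\le\mathbb P(N^+=\infty)=1/\nu.\tag9$$

We apply $V$ to the Shiryaev–Roberts statistic. Let $Z_1=0$. If round $t$ has no pull, let $Z_{t+1}=Z_t+1$. Otherwise let $Z_{t+1}$ be $Z_t+1$ times the likelihood ratio of the reward.

Then $Z_t+1$ is the sum over $s\le t$ of the likelihood ratios of the history before round $t$ for a change at $s$. Hence
$$\mathcal D=\mathbb E\sum_{t\text{ without a pull}}(Z_t+1),\qquad\mathbb EZ_{H+1}=H.$$

Set $\tau=\sqrt{2\nu/(\psi_2z)}$ and $\Phi_t=\nu V(Z_t/\tau)$. By (6), $2\nu/(\tau\psi_1)=2\sqrt{\kappa z}$. Since $\psi_1\le\psi_2$, we also have $\tau\le2\sqrt{\kappa/z}$.

In a round without a pull, (8) gives $\Phi_{t+1}-\Phi_t\ge2\sqrt{\kappa z}-z(Z_t+1)$. In a round with a pull, (9) and monotonicity show that the expected increment is at least $-1$. Summing, and then using (7) and Jensen's inequality,
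$$2\sqrt{\kappa z}\,(H-\mathcal N)-z\mathcal D-\mathcal N\le\mathbb E\Phi_{H+1}\le2\sqrt{\kappa z}\,H\sqrt{2\tau/H}.$$
The bound on $\tau$ completes the proof. ∎

## E Proof of Theorem 3

Call a quantity *negligible* if it is $O(\beta^\epsilon)$ for some fixed $\epsilon>0$. Thus $\omega$, $\eta$ and $\beta H$ are negligible, even after multiplication by $\tilde O(1)$.

All epochs have the same expected regret. Since $K\Lambda\le H\sqrt\beta$, we may discard $o(\Lambda)$ per arm per epoch.

Let $y_i$ be the means in the first round, $m=\max_iy_i$ and $\Delta_i=m-y_i$. On $(0,1]$, the law of $\Delta_i$ has density at most $C$.

**Step 1: The estimates.** By Theorem 1, Stage 1 costs $O(K\ell^2)$. Together with Lemma 2, this gives
$$\mathbb E|\hat m-m|\le H_0^{-1/2}+CK\ell^2/H_0+C\beta H_0/K=\tilde O(\sqrt\omega)/K.$$
Let $\mathcal G_i$ be the event that all of the following hold:

- $|\hat m-m|\le\eta/K$ and $m\ge b-\ell^2/(2K)$;
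- arm $i$ is not redrawn before Stage 3;
- its Stage 2 averages are within $\varepsilon_k$ of $y_i$.

By Markov's and Hoeffding's inequalities and the tail bound on $b-m$, $\mathbb P(\mathcal G_i^c)$ is negligible. On $\mathcal G_i$, Stage 2 is run and $m-2\eta/K\le q\le m$.

On $\mathcal G_i\cap\{\Delta_i\ge4\eta\}$, the test in Stage 2 is met once $(\ell+1)\varepsilon_k\le\Delta_i/2$. This takes at most $C\ell^3/\Delta_i^2$ pulls. In particular, the arm gets a detector if $\Delta_i\ge\ell^{-9}$.

Every detector has $d\ge(\ell-1)\varepsilon_k\ge M^{-1/2}$, $\bar A\ge1$ and $G(q)\le C\ell^4/K^2$. Hence $\tau\ge M$ and $H/\tau=\tilde O(1)$. By Proposition 1(c), each arm always has at most $\tilde O(1)$ pulls outside UCB rounds.

Let $\mathcal M_i$ be the event that $\mathcal G_i$ holds and arm $i$ has a detector. On $\mathcal M_i$,
$$y_i\in[p-2\varepsilon_k,p],\qquad d\le\Delta_i\le(1+o(1))d.\tag{10}$$

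**Step 2: Pulls outside UCB rounds.** If arm $i$ is never redrawn, each of its pulls costs at most $\Delta_i+\bar m-m$. There are $\tilde O(1)$ such pulls, and $\mathbb E(\bar m-m)$ is negligible. So, up to a negligible error, we may assume that $\mathcal G_i$ holds, that arm $i$ is never redrawn, and that each pull costs $\Delta_i$.

Stage 2 then costs at most $4\eta M+\min(M\Delta_i,C\ell^3/\Delta_i)$. The mean of this is $O(\ell^3\log\ell)=o(\Lambda)$. On $\mathcal M_i$, the conditional expected cost of the probes is at most
$$\Delta_i\bar A(H/\tau+2).\tag{11}$$

**Step 3: UCB rounds of Stage 3.** Their total regret is at most $\sum_t(v_t-\mu_t(I_t))_++\sum_i\Xi_i$, where
$$\Xi_i=\sum_t\mathbf 1\{i_t^*=i\ne I_t\}(\mu_t(i)-v_t).$$
The first sum has mean $O(K\ell^2)$ by Lemma 2.

A term of $\Xi_i$ vanishes unless arm $i$ has been redrawn since its data were last cleared. So $\Xi_i\le H\sum(y'-w_i)_+$, summed over the values $y'$ drawn for arm $i$ in Stage 3.

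Let $\mathcal B$ be an event determined by the means and history before Stage 3, together with the other arms' mean paths. The Stage 3 redraws of arm $i$ are independent of these. By Lemma 2 and Cauchy–Schwarz,
$$\mathbb E[\Xi_i;\mathcal B]\le\beta H^2\,\mathbb E[G(w_i);\mathcal B]\le C\Lambda^2\sqrt{\mathbb P(\mathcal B)}.\tag{12}$$
This is $o(\Lambda)$ for each of the events $\mathcal G_i^c$, $\{0<\Delta_i<\ell^{-9}\}$ and $\{\Delta_i>0,\ w_i<m\}$. The last has probability at most $\beta H$. Two cases remain: $\{\Delta_i=0\}$ and $\mathcal M_i\cap\{w_i=m\}$.

**Step 4: The initially best arm.** If $K\ge\Lambda^3$, then (12) with $\mathbb P(\Delta_i=0)=1/K$ gives $o(\Lambda)$ per arm.

Otherwise $K=\tilde O(1)$ and $H=\tilde O(\beta^{-1/2})$. Epochs with two or more redraws in total contribute at most $H(K\beta H)^2$, which is negligible.

With exactly one redraw, the initially best arm $i$ has $\Xi_i>0$ only if that redraw raises its mean. Then $v_t\ge m$ throughout. By (3), on $\mathcal E$ each other arm $j$ receives at most $C\ell/\Delta_j^2$ UCB pulls. The contribution is therefore at most
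$$H\,\mathbb P(\mathcal E^c)+\beta H\sum_j\mathbb E\big[\min(H,C\ell/\Delta_j^2);\Delta_j>0\big]=\tilde O(\beta H^{3/2}),$$
which is negligible.

**Step 5: An arm with a detector.** Two or more redraws of arm $i$ in Stage 3 contribute at most $H(\beta H)^2\,\mathbb EG(w_i)$, which is negligible.

A single redraw, at round $s$ and to $y'$, has conditional probability at most $\beta\,dF(y')$. If $w_i=m$, it gives $\Xi_i\le(y'-m)_+D_s$ on $\mathcal U_s$, and $\Xi_i\le(y'-m)_+H$ otherwise.

The event $\mathcal U_s$ depends only on the history before $s$, so its probability can be computed with no redraw of arm $i$. In that case at most $\tilde O(K)$ rounds are not UCB rounds, and an alarm has probability at most $(H+1)e^{-M/2}$. Since $\beta G(m)=\tilde O(\beta/K^2)$ on $\mathcal G_i$, the events $\mathcal U_s^c$ make a negligible contribution.

By Proposition 1(d) and $q\le m$, the remaining conditional expectation on $\mathcal M_i$ is at most
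$$\beta G(q)\,\tau(H+2\tau)(\bar B+10M^{-1/2}).\tag{13}$$

**Step 6: The sum.** By (10), $\bar B\ge1/2$ and the choice of $\tau$, the bounds (11) and (13) add to at most
$$(1+o(1))\Big(2H\sqrt{\beta G(q)\,d\bar A\bar B}+4d\bar A\Big).$$
Here $4d\bar A\le C/\Delta_i$ and $\Delta_i\ge M^{-1/2}$, so the last term has mean $O(\log\ell)$. By symmetry, the regret rate divided by $\sqrt\beta$ is at most
$$(2+o(1))\,K\max_i\mathbb E\Big[\sqrt{G(q)\,d\bar A\bar B};\mathcal M_i\Big]+o(1).\tag{14}$$

On $\mathcal M_i$, $m$ equals $m'=\max_{j\ne i}y_j$, which is independent of $y_i$. Also $G(q)\le G(m'-2\eta/K)$ and $d\bar A\bar B\le C/(m'-y_i)$. For every $m'$ and $\delta>0$,
$$\mathbb E\big[(m'-y_i)^{-1/2};\ 0<m'-y_i\le\delta\ \big|\ m'\big]\le C\sqrt\delta.$$
Since $K\,\mathbb E\sqrt{G(m'-2\eta/K)}\le C$, taking $\delta=1$ proves the first claim.

Now let $K\to\infty$ and fix $\delta$. The event $m'-y_i\le\delta$ contributes $O(\sqrt\delta)$ to (14), and the event $b-m'>K^{-1/2}$ contributes $o(1)$. Elsewhere on $\mathcal M_i$, we have $q\to b$ and $\varepsilon_k\to0$ uniformly. So Proposition 1(a,b) gives
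$$d\bar A\bar B=(b-y_i)\,\kappa(y_i,b)+o(1).$$
The shift $2\eta/K$ does not affect the limit (1). Hence (14) is at most $C_F+C\sqrt\delta+o(1)$, and $\delta$ is arbitrary. ∎

## F Proof of Theorem 4

**Reduction to one arm.** Fix $u>0$, and let $m_t^i=\max_{j\ne i}\mu_t(j)$. Then
$$r_t\ge\sum_i\mathbf 1\{m_t^i\ge b-u\}\Big[\mathbf 1\{I_t=i\}(b-u-\mu_t(i))_++\mathbf 1\{I_t\ne i\}(\mu_t(i)-m_t^i)_+\Big].\tag{15}$$
Indeed, at most one term of each kind is nonzero, and these are the lengths of non-overlapping subintervals of $[\mu_t(I_t),\mu_t^*]$.

Consider an arm $i$ and a block of $H$ rounds. Let $p$ be the arm's mean just before the block, and let $m$ be the value of $m_t^i$ in its first round. These are independent. Given $m\ge b-u$, the value $m_t^i$ stays at $m$ throughout the block with probability at least
$$(1-\beta)^H\big(1-\beta(1-F(m))\big)^{KH}\ge e^{-C\beta H(1+Ku)}.$$

Condition on such mean paths for the other arms, on the history before the block, and on $p<b-u$. The policy is now a randomized rule for pulling arm $i$. This arm has no redraw in the block with probability $(1-\beta)^H$. It has exactly one, at round $s$ and to $q$, with probability at least $(1-\beta)^H\beta\,dF(q)$.

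Put $\Gamma=b-u-p$ and $z=\beta G(m)/\Gamma$, and define the probability measure $d\pi_m(q)=(q-m)_+\,dF(q)/G(m)$. Over the block, the expected contribution of arm $i$ to (15) is at least
$$(1-\beta)^H\,\Gamma\int\big(\mathcal N+z\mathcal D(q)\big)\,d\pi_m(q).$$
Applying Theorem 2 for each $q$, with $\kappa=\kappa(p,q)$, we obtain
$$\rho\ge2Ke^{-C\beta H(1+Ku)}\,\mathbb E\bigg[\mathbf 1\{p<b-u\le m\}\int\sqrt{\beta G(m)\Gamma\kappa}\ \frac{\big(1-2(\kappa/(zH^2))^{1/4}\big)_+}{1+2\sqrt{\kappa z}}\,d\pi_m(q)\bigg].\tag{16}$$

**The exact constant.** Let $K\to\infty$ and $\omega\to0$. Fix $\delta>0$, and take $u=1/(\delta K)$ and $H=\lceil\sqrt\omega/\beta\rceil$. Restrict (16) to $p\le b-\delta$ and $\delta\le K(b-m)\le1/\delta$.

Then $\beta H\to0$. Uniformly on this set, $z\to0$, $zH^2\to\infty$ and $\Gamma\kappa\to(b-p)\kappa(p,b)$. Passing to the limit, and then letting $\delta\to0$, gives $\liminf\rho/\sqrt\beta\ge C_F$ by (1).

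**The order when $\omega\le c_0$.** Choose $\delta$ with $F(b-2\delta)>0$ and $f\ge f(b)/2$ on $[b-\delta,b]$. Take $u=\delta/K$ and $H=\lfloor1/\beta\rfloor$.

For every $K\ge2$, the event $\{p\le b-2\delta,\ u/2\le b-m\le u\}$ has probability at least $c$. On it, $\Gamma\asymp\kappa\asymp1$, $z\asymp\beta/K^2$ and $zH^2\asymp\omega^{-2}$. So (16) gives $\rho\ge c\sqrt\beta$, provided the constant $c_0$ is small enough.

**The order when $\omega>c_0$.** Let $n$ be the expected number of lives that are pulled by time $T$. Given the history and the past redraw times, a life pulled for the first time has a mean with law $F$.

Fix $b'$ strictly between the mean of $F$ and $b$. In every round,
$$r_t\ge\mathbf 1\{\text{first pull of a life}\}(b'-\mu_t(I_t))-\mathbf 1\{\mu_t^*<b'\}.$$
Therefore $cn\le R_\pi(T)+TF(b')^K$.

A first pull finds a mean above $b-2\sqrt\beta$ with probability at most $C\sqrt\beta$, and that life then lasts $1/\beta$ rounds on average. So such means are played in at most $Cn/\sqrt\beta$ rounds in expectation. On the other hand, $\mathbb P(\mu_t^*\ge b-\sqrt\beta)\ge c$ because $\omega>c_0$. Hence
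$$R_\pi(T)\ge cT\sqrt\beta-Cn.$$
Since $F(b')^K=o(\sqrt\beta)$, eliminating $n$ gives $\rho\ge c\sqrt\beta$. ∎

## G Proof of Theorem 5

Write $\theta=1-\mu$ for a failure probability. The best arm fails with probability $1/(K+1)=o(\sqrt\beta)$. It therefore suffices to show that the optimal failure rate is asymptotic to $\sqrt{2\beta}$. The threshold $\lambda$ below follows Chakrabarti et al. (2008), and the initial screening follows Bonald and Proutière (2013). Fix $0<\delta\le1/2$.

**Lower bound.** Let $\lambda=(1-\delta)\sqrt{2\beta}$ and $k=\lceil1/\delta\rceil$. Tell the policy when redraws occur.

For $j\le k$, let $n_j/j$ be the expected number of pulls, up to time $T$, of a life whose record is exactly $j-1$ successes and no failure. At such a pull, $\theta$ has posterior density $j(1-\theta)^{j-1}$ and mean $1/(j+1)$. The pull succeeds with probability $j/(j+1)$, so $n_{j+1}\le n_j$.

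We bound $\mathbb E\sum_{t\le T}(\theta_t(I_t)-\lambda)$ from below. The pulls just counted contribute $\sum_j\frac{n_j}j\big(\frac1{j+1}-\lambda\big)$.

Every other pull of a life comes after a failure at one of these pulls, or after $k$ initial successes. From that moment, the life contributes at least $-(\lambda-\theta)_+/\beta$ in expectation. Per pull of type $j$, the failure case contributes at least $-j\lambda^3/(6\beta)\ge-j\lambda$. Per pull of type $k$, the success case contributes at least $-k\lambda^2/(2\beta)$. For small $\beta$, the total is at least
$$\sum_{j\le k}n_j\Big(\frac1{j(j+1)}-2\lambda\Big)-n_k(1-\delta)^2\ge n_k\Big(1-\frac1{k+1}-2k\lambda-(1-\delta)^2\Big)\ge0.$$
So the failure rate is at least $\lambda$.

**Upper bound.** Now let $\lambda=(1+\delta)\sqrt{2\beta}$, $k=\lceil\beta^{-1/3}\rceil$ and $h=\beta^{-1/6}$. In each epoch of $H=\lceil\ell/\beta\rceil$ rounds, visit the arms $1,2,\dots$ in order.

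A visit begins with a screen of $k$ pulls, and ends at once if one of them fails. If the arm passes, start from $g=0$ and update $g\leftarrow\max(0,g+1-X-\lambda)$ after each reward $X$. Leave the arm when $g\ge h$.

Suppose first that the arms never run out. Then the visits are independent and identically distributed. Let $S$ be the sum of $1-X-\lambda$ over a visit.

If the arm starts with $\theta\le(1-\delta)\lambda$ and passes the screen without a redraw, let $S'$ be the part of $S$ after the screen and before the first redraw. Otherwise let $S'=0$. Any stretch after the screen sums to at most $h+1$, so
$$S\le1+(h+1)\mathbf 1\{\text{pass}\}+S'.$$
The middle term has mean at most $(h+1)(1/k+k\beta)=o(1)$.

An arm with $\theta\le(1-\delta)\lambda$ passes without a redraw with probability $1-o(1)$. It also satisfies $\mathbb Ee^{\delta(1-X-\lambda)}\le1$. So, absent a redraw, $g$ reaches $h$ within $n$ rounds with probability at most $ne^{-\delta h}$. The stretch defining $S'$ thus has mean length $(1-o(1))/\beta$. By Wald's identity,
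$$\mathbb ES\le1+o(1)-\frac1\beta\int_0^{(1-\delta)\lambda}(\lambda-\theta)\,d\theta=1+o(1)-(1-\delta^2)(1+\delta)^2<0.$$

From any state, the rest of a visit has mean length $O(1/\beta)$, because a redraw to $\theta\ge1/2$ ends it within $O(h)$ rounds with probability at least $c$. Apply Wald's identity to the visits begun in the epoch, letting the last one finish. The expected number of failures is at most $\lambda(H+C/\beta)=(1+o(1))\lambda H$.

Finally, each visit lasts at least $1/\beta$ rounds with probability at least $c\sqrt\beta$. Since $K\sqrt\beta\ge\beta^{1/2-a}\gg\ell$, a Chernoff bound shows that the $K$ arms run out with probability at most $e^{-cK\sqrt\beta}=o(\sqrt\beta)$. The failure rate is therefore at most $(1+o(1))\lambda$. Letting $\delta\to0$ completes the proof. ∎
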